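# Spike-Based Winner-Take-All through a Noisy Bottleneck: The Exact Order of the Decision Time for Rational Firing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In spike-based $k$-winner-take-all (WTA), a circuit watches $n$ independent Bernoulli spike trains with rates in a finite set $\mathcal R$ and must select the $k$ fastest. Su, Chang and Lynch found the optimal decision time when every train can have a neuron of its own. We study circuits in which only $N\ll n$ relay neurons receive the trains. Each relay sums its current inputs with fixed real weights, and the sum carries Gaussian noise proportional to the norm of those weights. The rest of the circuit is unrestricted.

Fix any finite set of at least two rational rates. Let $N=n^\alpha$, where $1/\alpha>1$ is not an integer, and let $k\le N^{1-\Omega(1)}$. We prove that the minimax decision time, for error probability between $1/n$ and $1/2$, is
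$$\Theta\big((n/N)^{D}\log n\big),$$
where the integer $D$ is determined by $\lceil1/\alpha\rceil$ and by arithmetic relations among the rates. For $L$ evenly spaced and sufficiently low rates, $D=\min\{L-1,\lceil1/\alpha\rceil\}$. The lower bound holds for all weights, and it is attained by threshold relays with unit weights. When $D\ge2$, the randomness of the spikes is indispensable: if each train is replaced by its rate plus rate-independent Gaussian noise, the decision time becomes $\exp(\Omega(n/N))$.

## 1 Introduction

Animals often choose among many alternatives using evidence that has passed through a narrow pathway. The optic nerve has far fewer fibers than the retina has photoreceptors, and cortical activity reaches the cerebellum through the much smaller pontine nuclei [Mei96, MWL23]. Compressed sensing explains how sparse activity can survive such convergence [GS12]. In a competition, however, activity need not be sparse, because the losers also fire at unknown rates.

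Winner-take-all (WTA) is the standard abstraction of neural competition. Su, Chang and Lynch [SCL19] formulated it as a minimax problem: from $n$ Bernoulli spike trains with rates in a finite set $\mathcal R$, select the $k$ with the highest rates. For a fixed error probability, they showed that the optimal decision time is $\Theta(T_{\mathcal R}\log n)$, where $T_{\mathcal R}$ measures how close two rates can be. Their circuit devotes one neuron to each train. They point out the need for a theory relating network size to performance, but their lower bound does not depend on how many neurons process the inputs.

In this paper, we determine the decision time when only $N$ noisy *relay neurons*, with fixed weights and no synaptic delays, receive the inputs. Let $N=n^\alpha$ with $1/d<\alpha<1/(d-1)$ for an integer $d\ge2$, and let $k\le N^{1-\Omega(1)}$. For every fixed set of rational rates and every error probability in $[1/n,1/2]$, the answer is
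$$\Theta\big((n/N)^{D}\log n\big).$$
The exponent $D$ is the lowest order of the relay statistics at which changes in the losers' rates can no longer cancel the effect of a winner (Definition 1). Here are three examples, with time slots of 1 ms.

| Rates (Hz) | Decision time for $N=n^{0.51}$ | Decision time for $N=n^{0.49}$ |
|---|---|---|
| 10, 20, 25 | $\Theta(n^{0.49}\log n)$ | $\Theta(n^{0.51}\log n)$ |
| 10, 20, 30 | $\Theta(n^{0.98}\log n)$ | $\Theta(n^{1.02}\log n)$ |
| 10, 20, 30, 40 | $\Theta(n^{0.98}\log n)$ | $\Theta(n^{1.53}\log n)$ |

The first set has the largest $T_{\mathcal R}$, yet it is the easiest. For the third set, the decision time jumps by a power of $n$ as $N$ passes $\sqrt n$.

We also determine the dependence on $T_{\mathcal R}$ for $L$ evenly spaced rates in a fixed interval of low rates, with spacing at least $1/n$. In the same range of $N$, $k$ and error probability, the decision time is
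$$\Theta\Big(\min\Big\{T_{\mathcal R}\,(n/N)^{d},\ \big(T_{\mathcal R}\,n/N\big)^{\ell}\Big\}\log n\Big),\qquad \ell=\min\{L-1,d\}.$$

Finally, our results separate spike-based from rate-based computation. Spike variability is usually treated as an obstacle to WTA. Behind a bottleneck it can carry the decision, because the fluctuations of the relays depend on the input rates in ways that their means do not. Whenever $D\ge2$, inputs that transmit their rates with additive, rate-independent Gaussian noise require time $\exp(\Omega(n/N))$.

## 2 Computational Model: Spiking Networks with a Bottleneck

### 2.1 Network Structure

As in [SCL19], a circuit has $n$ input neurons, $n$ output neurons and any number of hidden neurons. The circuit cannot influence its inputs. A *relay* is a neuron that receives at least one synapse from the input layer. Relay $\nu$ has a fixed nonzero vector $w_\nu\in\mathbb R^n$ of input weights. We allow at most $N$ relays.

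### 2.2 Network State

Time is divided into slots, and $X_t\in\{0,1\}^n$ records the input spikes in slot $t$. The feedforward charge of relay $\nu$ is
$$Y_t(\nu)=\langle w_\nu,X_t\rangle+\sigma|w_\nu|\,\xi_t(\nu). \tag{1}$$
Here $|\cdot|$ is the Euclidean norm, the $\xi_t(\nu)$ are independent standard Gaussians, and $\sigma>0$ is an arbitrarily small constant.

Noise of this size arises if each synapse fluctuates independently in proportion to its weight. The model of [SCL19] is noise-free, but some limit on precision is needed here. Otherwise one neuron with weights $2^i$ and an arbitrary activation function could read every input.

A relay may also receive feedback, and it may spike according to any random function of its history. The remaining neurons form the *downstream network*. We allow this to be any causal randomized procedure that reads the relay spikes, sends feedback and selects the outputs. Its size and computing time are not counted. Thus the decision after $T$ slots is a randomized function of $Y_1,\dots,Y_T$. This is the only property of the circuit that our lower bounds use.

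## 3 Minimax Decision Time

### 3.1 Random Input Spike Trains

Let $\mathcal R\subset(0,1)$ be finite, with $L=|\mathcal R|\ge2$. Under a rate assignment $\boldsymbol p\in\mathcal R^n$, the variables $X_{t,i}$ are independent and $X_{t,i}\sim\mathrm{Ber}(p_i)$. The assignment is *admissible* if some set $\mathcal W(\boldsymbol p)$ of $k$ inputs has rates strictly above all the others. These inputs are the winners.

### 3.2 Minimax Performance Metric

Let $T^*$ be the least $T$ for which some circuit with at most $N$ relays outputs $\mathcal W(\boldsymbol p)$ after $T$ slots, with probability at least $1-\delta$, for every admissible $\boldsymbol p$.

Throughout, we fix an integer $d\ge2$ and a constant $\eta\in(0,1)$, and we take $n$ sufficiently large. Our lower bounds assume
$$N\le n^{(1-\eta)/(d-1)},\qquad 1\le k\le n/2,\qquad \delta\le1/2. \tag{2}$$
The matching upper bounds assume, in addition,
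$$N\ge4d\,n^{1/d},\qquad k\le N^{1-\eta},\qquad \delta\ge1/n. \tag{3}$$
If $1/d<\alpha<1/(d-1)$, then $N=\lceil n^\alpha\rceil$ meets both conditions on $N$ for small enough $\eta$.

Logarithms are natural, and $c,C$ denote positive constants that may change from line to line. The difficulty parameter of [SCL19] is
$$T_{\mathcal R}=\max_{r\ne r'\in\mathcal R}\big[\mathrm{KL}(\mathrm{Ber}(r)\|\mathrm{Ber}(r'))+\mathrm{KL}(\mathrm{Ber}(r')\|\mathrm{Ber}(r))\big]^{-1}.$$
For rates in a fixed compact subinterval of $(0,1)$ with smallest gap $\epsilon$, we have $T_{\mathcal R}=\Theta(\epsilon^{-2})$.

## 4 Information-Theoretic Lower Bounds on Decision Time

Let $\kappa_l(r)$ be the $l$th cumulant of $\mathrm{Ber}(r)$. Then $\kappa_1(r)=r$ and $\kappa_{l+1}(r)=r(1-r)\kappa_l'(r)$. In particular, $\kappa_l$ is a polynomial of degree exactly $l$ with integer coefficients.

**Definition 1 (Disguise).** A *disguise of order* $j\ge0$ is a pair of lists $(x_1,\dots,x_M)$ and $(y_1,\dots,y_M)$ of rates in $\mathcal R$, with repetitions allowed, such that:

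1. $x_1$ is strictly larger than each of the other $2M-1$ entries;
2. $\sum_m\kappa_l(x_m)=\sum_m\kappa_l(y_m)$ for $1\le l\le j$;
3. $\kappa_l(x_m)=\kappa_l(y_m)$ for every $m$ and every $l$ with $d\le l\le j$.

Let $D=D_d(\mathcal R)$ be the least $j$ for which no disguise of order $j$ exists.

Condition 2 says that the lists have equal power sums up to degree $j$, as in the Prouhet–Tarry–Escott problem [BI94]. Condition 3 is empty when $j<d$. It appears because, from order $d$ onward, the relays can have enough joint cumulants to isolate each input.

**Fact 2.** *We have $1\le D\le L-1$. If $\kappa_d$ is injective on $\mathcal R$, then $D\le d$. If $\mathcal R$ is evenly spaced, then $D\ge\min\{L-1,d\}$.*

*Proof.* Any two distinct rates give a disguise of order 0. A disguise of order $L-1$ would give equal sums for every polynomial of degree at most $L-1$. This fails for the polynomial that is 1 at $x_1$ and 0 on the rest of $\mathcal R$. The second claim follows from condition 3 with $m=1$.

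For the last claim, put $\ell=\min\{L-1,d\}$ and take consecutive rates $r_0<\dots<r_\ell$. Place $\binom\ell i$ copies of $r_i$ in the first list if $\ell-i$ is even, and in the second list otherwise, with $x_1=r_\ell$. For a polynomial $Q$, the difference $\sum_mQ(x_m)-\sum_mQ(y_m)$ is an $\ell$th finite difference. It vanishes when $\deg Q<\ell$, so the lists form a disguise of order $\ell-1$. ∎

Since $\kappa_d'(0)=1$, the function $\kappa_d$ is increasing at low rates. Its derivative is positive on $(0,0.5)$, $(0,0.21]$ and $(0,0.09]$ for $d=2,3,4$, respectively. At higher rates, $D$ can exceed $d$. For example, when $d=2$, the lists $(0.8,0.4,0.4,0.4)$ and $(0.2,0.6,0.6,0.6)$ form a disguise of order 2.

A disguise hides a winner directly if $M$ inputs have identical outgoing weights. But a designer can give every input different weights. We overcome this by showing that a large random population of losers can imitate a change of rate at an input outside that population. The main ingredient is the following bound on what can be learned about such a population.

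**Lemma 3.** *Assume (2). Fix $C_0>0$ and an integer $j^*\ge d$, and put $\lambda=C_0N/n$ and $\rho=n^{-\eta/2}$. Let $(a_i)_{i\in B}$ be at most $n$ vectors in $\mathbb R^N$ with $|a_i|^2\le\lambda$. Let $x,y\in(0,1)$ satisfy $|x-y|\le\epsilon$ and $\kappa_l(x)=\kappa_l(y)$ for $d\le l<j^*$.*

*Draw independent bits $s_i\sim\mathrm{Ber}(\rho)$. Give input $i$ rate $y$ if $s_i=1$, and rate $x$ otherwise. Put*
$$O_t=\sum_{i\in B}a_iX_{t,i}+\xi_t+\xi_t',$$
*where $\xi_t,\xi_t'$ are independent standard Gaussian vectors. Then, for $T\le n^{j^*+3}$,*
$$I(s;O_1,\dots,O_T)\le C\rho n\,\big(1+T\epsilon^2\lambda^{j^*}\big),$$
*where $C$ depends only on $d,\eta,j^*,C_0$.*

Lemma 3 is proved in Appendix B. The idea is that cumulants of order below $d$ have only $O(N^{d-1})$ coordinates, too few to describe $s$, while the higher cumulants that depend on $s$ are learned slowly.

**Theorem 4.** *Assume (2), and suppose that $\mathcal R$ has a disguise of order $j$ and length $M$. Let $\epsilon\ge1/n$ be an upper bound on every $|x_m-y_m|$. Let $\beta$ be an upper bound on the total variation distance between the independent sums $\sum_m\mathrm{Ber}(x_m)$ and $\sum_m\mathrm{Ber}(y_m)$. Put $j^*=\max\{d,j+1\}$. Then*
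$$T^*\ge\frac{c\log n}{\beta^2(N/n)^{j+1}+\epsilon^2(N/n)^{j^*}},$$
*where $c$ and the required size of $n$ depend only on $d,\eta,\sigma,j,M$.*

*In particular, $T^*=\Omega((n/N)^D\log n)$ for every fixed $\mathcal R$.*

Theorem 4 is proved in Appendix C. The next result shows that statistics of order below $D$ do not suffice even when they are measured extremely accurately.

**Theorem 5.** *Assume (2), fix $\mathcal R$, and let $1\le j<D$. There is a constant $c>0$ for which the following hold for all relay weights.*

1. *Suppose a decoder receives the cumulant tensors of orders $1,\dots,j$ of the normalized charges $Y_1(\nu)/(\sigma|w_\nu|)$, with an independent $\mathcal N(0,\tau^2)$ error in each entry. If $\tau\ge\exp(-cn/N^{\min\{j,d-1\}})$, its worst-case error probability exceeds $1/2$.*
2. *Suppose $X_t$ in (1) is replaced by $\boldsymbol p$ plus independent Gaussian noise whose law does not depend on $\boldsymbol p$. Then the decision time is at least $\exp(cn/N)$.*

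Theorem 5 is proved in Appendix D.

## 5 Order-Optimal WTA Circuits

In this section we assume (2) and (3). The circuit has two parameters: a fixed order $j\ge1$ and a resolution $\gamma\in(0,1]$.

### 5.1 Circuit Design

#### 5.1.1 Network structure

Relay $\nu$ has weight 1 on a set $F_\nu$ of inputs, called its *field*, and weight 0 elsewhere. Relays with empty fields are omitted. There are two kinds of relays.

**Address relays.** Put $h=\lfloor N/(2d)\rfloor$, so that $h\ge n^{1/d}$. Give the inputs distinct addresses in $\mathbb Z_h^d$, taken from $\lceil n/h\rceil$ cosets of the subgroup generated by $(1,\dots,1)$. For each coordinate and each value, one relay listens to the inputs whose address has that value in that coordinate.

This uses at most $N/2$ relays. Each coset contributes at most one input to a field, so fields have size at most $\lceil n/h\rceil$. The $d$ fields containing input $i$ intersect exactly in $\{i\}$.

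**Pool relays.** These have the fields given by the following standard expander construction (compare [SS96]).

**Lemma 6.** *There are at most $N/2$ fields, each of size $O(n/N)$, such that every nonempty set of at most $2k$ inputs meets some field in exactly one element.*

Let $g=\Theta(n/N)$ be an upper bound on all field sizes. By independence, the joint cumulant of $Y_t(\nu_1),\dots,Y_t(\nu_l)$ is
$$\mathcal K_{\boldsymbol p}(\nu_1,\dots,\nu_l)=\sum_{i\in F_{\nu_1}\cap\dots\cap F_{\nu_l}}\kappa_l(p_i), \tag{4}$$
apart from the known term $\sigma^2|F_\nu|$ in the variance of relay $\nu$. Repeated relays are allowed in (4).

#### 5.1.2 Activation functions

Every relay is a memoryless threshold unit. It spikes when $Y_t(\nu)/\sqrt g$ exceeds a threshold supplied by the downstream network. Random thresholds are drawn independently across relays and slots.

#### 5.1.3 Algorithm 1

1. **Calibrate.** For $\lceil g\log(4N/\delta)\rceil$ slots, use thresholds uniform on $[0,\sqrt g]$. Let $b_\nu$ be $\sqrt g$ times the fraction of these slots in which $\nu$ spikes.
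2. **Measure.** For $\lceil C\gamma^{-2}g^j\log n\rceil$ slots, use thresholds $b_\nu+\theta$, where $\theta$ is standard Cauchy. If $S\in\{0,1\}$ is the resulting spike of $\nu$, form
$$R_\nu^{(l)}=\pi(1+\theta^2)\,l\,\theta^{l-1}\big(S-\mathbf 1\{\theta<0\}\big),\qquad 1\le l\le j.$$
3. **Estimate.** For each product $\prod_\nu R_\nu^{(l_\nu)}$ over distinct relays with $\sum_\nu l_\nu\le j$, estimate its expectation by the median of means. Convert these mixed moments into estimates of (4).
4. **Decide.** Find an admissible assignment whose values (4), up to order $j$, are all within $\gamma/3$ of the estimates. Output its winners, or an arbitrary set if there is no such assignment.

### 5.2 Circuit Performance

**Lemma 7.** *Algorithm 1 uses $O(\gamma^{-2}(n/N)^j\log n)$ slots. With probability at least $1-\delta$, it estimates every quantity (4) of order at most $j$ to within $\gamma/3$.*

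Call $(j,\gamma)$ *separating* if any two admissible assignments with different winners differ by at least $\gamma$ in some quantity (4) of order at most $j$. For a separating pair, Algorithm 1 is correct on the event in Lemma 7.

**Lemma 8.** *The following pairs are separating.*

1. *$(D,q^{-D})$, if all rates are multiples of $1/q$ for a positive integer $q$.*
2. *$(d,\gamma)$, if the values of $\kappa_d$ at distinct rates differ by at least $\gamma$.*
3. *$(L-1,c\epsilon^{L-1})$, if distinct rates differ by at least $\epsilon$. Here $c$ depends only on $L$.*

Lemmas 6–8 are proved in Appendix E. Together with Theorem 4, they give our main results.

**Theorem 9 (All rational rate sets).** *Fix a finite set $\mathcal R\subset(0,1)$ of at least two rational rates. Under (2) and (3),*
$$T^*=\Theta\Big((n/N)^{D_d(\mathcal R)}\log n\Big).$$
*The constants depend only on $\mathcal R,d,\eta,\sigma$.*

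**Theorem 10 (Evenly spaced rates).** *Fix an interval $[r_-,r_+]\subset(0,1)$ on which $\kappa_d'>0$. Let $\mathcal R$ consist of $L\ge2$ evenly spaced real rates in this interval, with spacing at least $1/n$. Put $\ell=\min\{L-1,d\}$. Under (2) and (3),*
$$T^*=\Theta\Big(\min\big\{T_{\mathcal R}(n/N)^d,\ (T_{\mathcal R}\,n/N)^\ell\big\}\log n\Big).$$
*The constants depend only on $r_-,r_+,d,\eta,\sigma$, so $\mathcal R$ may vary with $n$.*

Both theorems are proved in Appendix F.

## 6 Discussion

### 6.1 Comparison to previous work

The minimax problem, and its solution without a bottleneck, are due to [SCL19]. Lynch, Musco and Parter [LMP17] trade auxiliary neurons against time for a different WTA task, which breaks symmetry among equally active inputs. Kriener, Chaudhuri and Fiete [KCF20] study noisy rate-based circuits with one unit per alternative.

The idea that correlations can identify more sources than there are sensors is old. Meister [Mei96] proposed that concerted firing carries additional messages along the optic nerve. Vardi [Var96] used second moments to recover Poisson rates from sums, and Lev-Ari, Ephraim and Mark [LEM20] used higher cumulants. Our address relays apply this idea. Pal and Vaidyanathan [PV15] exploit covariances in support recovery, and Kota et al. [KLDB21] prove that Poisson rates can be identifiable from a single sensor.

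The closest tight trade-off we know is due to Ramesh, Murthy and Tyagi [RMT19]. They show that recovering the support of zero-mean signals takes a number of samples quadratic in the ratio of support size to measurements, times a logarithm. Their measurement matrix is random and is redrawn for every sample. Here the matrix is fixed and optimized by the designer, and the exponent can be any positive integer.

Moment matching is a standard source of lower bounds under Gaussian noise [WY20, BNR20], and Lemma 11 below is taken from that literature. Power sums are also known to control the distance between sums of Bernoulli variables [DP15]. The counting in Theorem 5 resembles the coin-weighing bound of Erdős and Rényi [ER63]. To our knowledge, the characterization of $D$ and the use of a random background to realize a disguise under arbitrary weights are new.

### 6.2 Potential implications for experiments

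The model suggests that the effect of a lesion on decision time can be very uneven. Within one range $n^{1/d}\ll N\ll n^{1/(d-1)}$, time follows a power law in $N$, but the exponent can change between ranges. Also, when $D\ge3$, Theorem 5 shows that the means and pairwise covariances of the relay charges can fail to identify a winner that the circuit identifies reliably. A failure to decode from these statistics therefore need not mean that the information is absent.

### 6.3 Limitations and extensions

Theorem 4 applies to irrational rates, but we match it for such rates only in the setting of Theorem 10. We have not determined the decision time inside the transition windows near $N=n^{1/d}$, or for all $k>N^{1-\eta}$.

Fixed weights are essential, since a circuit that can gate its inputs could examine them $N$ at a time. Synaptic delays, correlated inputs and noise-free relays with bounded integer weights are not covered. Finally, we count only relays and input slots. Our downstream network is not meant to be biologically realistic, and its last step is stated as an exhaustive search.

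# Appendices

## A Preliminaries

### A.1 Information measures

We use three standard facts. First, $I(s;O)\le\mathbb E\,\mathrm{KL}(P_{O|s}\|Q)$ for every distribution $Q$. Second, if the $s_i$ are independent, the chain rule gives
$$\sum_iI(s_i;O)\le I(s;O)\le\sum_iI(s_i;O\mid s_{-i}). \tag{5}$$
Third, for a random vector $V\in\mathbb R^{N'}$ and an independent standard Gaussian vector $\xi$,
$$I(V;V+\tau\xi)\le\frac{N'}2\log\Big(1+\frac{\mathbb E|V-\mathbb EV|^2}{N'\tau^2}\Big). \tag{6}$$

For $K\ge1$, write $\mathsf e_K(P,Q)=\sup_E\,[P(E)-KQ(E)]$. With $*$ denoting convolution, we have
$$\mathsf e_{KK'}(P*P',Q*Q')\le\mathsf e_K(P,Q)+\mathsf e_{K'}(P',Q'), \tag{7}$$
$$\mathsf e_K(P,Q)\le\frac{\mathrm{KL}(P\|Q)+1}{\log K}\qquad\text{if }K>1, \tag{8}$$
$$\mathsf e_{2K}(P,Q)\le2\,\mathsf e_K\big(P,\rho P+(1-\rho)Q\big)\qquad\text{if }K\rho\le1/2. \tag{9}$$

For (7), the measure $\min\{P,KQ\}$ has mass $1-\mathsf e_K(P,Q)$. The convolution of the two such measures lies below both $P*P'$ and $KK'\,Q*Q'$. For (8), apply Markov's inequality under $P$ to the positive part of $\log(dP/dQ)$, whose negative part has expectation at most 1. For (9), rearrange $P(E)\le\mathsf e_K+K\rho P(E)+KQ(E)$.

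### A.2 Moment matching

**Lemma 11** (see [WY20])**.** *Let $U,U'$ be real random variables, each bounded or Gaussian, with $\mathbb EU'=0$ and $\mathbb EU'^2\le C_1$. Suppose their first $j$ moments agree and*
$$|\mathbb EU^l-\mathbb EU'^l|\le\beta C_1^l\sqrt{l!}\quad\text{for all }l.$$
*Let $\xi$ be an independent standard Gaussian vector. For $|a|$ sufficiently small,*
$$\chi^2(aU+\xi\,\|\,aU'+\xi)\le C\beta^2|a|^{2j+2},$$
*where $C$ depends only on $C_1$ and $j$.*

*Proof.* Only the component along $a$ matters. Let $f,f'$ be its two densities and $\varphi$ the standard Gaussian density. Jensen's inequality gives $f'\ge\varphi\,e^{-C_1|a|^2/2}$. Expanding in Hermite polynomials gives
$$\int\frac{(f-f')^2}{\varphi}=\sum_{l>j}\frac{|a|^{2l}(\mathbb EU^l-\mathbb EU'^l)^2}{l!}\le\beta^2\sum_{l>j}(C_1|a|)^{2l}.\qquad∎$$

We will combine this with $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\chi^2}$. The next lemma shows that Gaussian noise can absorb a bounded number of extra spike trains.

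**Lemma 12.** *Fix integers $M\ge1$ and $h\ge2$. There are constants $c,C$ such that, for every random variable $U\in[0,2M]$ and every vector $a$ with $|a|\le c$, some random vector $V$ independent of $U$ satisfies*
$$\mathrm{TV}\big(aU+V,\ \mathcal N(0,2I)\big)\le C|a|^{h+1}.$$

*Proof.* Gauss–Hermite quadrature gives a distribution on $h+1$ points, with positive weights, that has the first $h$ moments of $\mathcal N(0,1)$. The Vandermonde matrix of these points is invertible. By perturbing the weights, we can therefore realize every vector of $h$ cumulants sufficiently close to $(0,1,0,\dots,0)$.

For a large constant $z=z(M,h)$, choose an independent variable $\zeta$ on these points whose $l$th cumulant is $\mathbf 1\{l=2\}-z^{-l}\mathrm{cum}_l(U)$ for $l\le h$. Then $U+z\zeta$ has the first $h$ moments of $\mathcal N(0,z^2)$.

Put $V=az\zeta+\xi+\xi'$, with independent $\xi\sim\mathcal N(0,I)$ and $\xi'\sim\mathcal N(0,I-z^2aa^{\top})$. Replacing $U+z\zeta$ by a $\mathcal N(0,z^2)$ variable makes $aU+V$ exactly $\mathcal N(0,2I)$. Lemma 11 bounds the resulting change in distribution. ∎

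## B Proof of Lemma 3

Write
$$O_t=\Big(\sum_ia_ip_i+\xi'_t\Big)+Z_t,\qquad Z_t=\sum_ia_i(X_{t,i}-p_i)+\xi_t.$$
Given $s$, the two sequences are independent. Hence $I(s;O)$ is at most the sum of their mutual informations with $s$.

For the first sequence, the time average is sufficient. By (6), it contributes at most $\frac N2\log(1+Tn\lambda)\le CN\log n\le C\rho n$. It remains to bound $I(s;Z)$.

### B.1 The case $d=2$

The centered variables $\mathrm{Ber}(x)-x$ and $\mathrm{Ber}(y)-y$ have the same first $j^*-1$ moments. Their $l$th moments differ by at most $(2l+2)\epsilon$. By (5), data processing and Lemma 11,
$$I(s;Z)\le\sum_i\rho T\,\mathrm{KL}\big(a_i(\mathrm{Ber}(y)-y)+\xi\,\big\|\,a_i(\mathrm{Ber}(x)-x)+\xi\big)\le C\rho nT\epsilon^2\lambda^{j^*}.$$

### B.2 The case $d\ge3$

Now $N\le n^{(1-\eta)/2}$. Put $\omega=n^{1/4}\lambda^{1/2}$, so that $|a_i|\le\omega\le Cn^{-\eta/4}$. Fix a constant $h\ge j^*$ such that $n\omega^{h+1}\le n^{-j^*-5}$ for large $n$.

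Number the inputs $1,\dots,|B|$ and define
$$\Lambda_l^i(s)=\sum_{i'\le i}(s_{i'}-\rho)\,a_{i'}^{\otimes l},\qquad \Lambda_l=\Lambda_l^{|B|},\qquad c_l=\frac{\kappa_l(y)-\kappa_l(x)}{l!}.$$
Tensors carry the Euclidean norm, so $\mathbb E|\Lambda_l|^2\le\rho n\lambda^l$.

Call $s$ *regular* if $|\Lambda_l^i(s)|\le\omega^l$ for all $i$ and all $2\le l\le h$. The maximal inequality for the submartingales $|\Lambda_l^i|^2$ gives
$$\mathbb P(s\text{ is not regular})\le\sum_{l=2}^h\frac{\rho n\lambda^l}{\omega^{2l}}=\rho\sum_{l=2}^hn^{1-l/2}\le2\rho. \tag{10}$$

Let $f_s$ be the density of $Z_1$ given $s$. Let $\bar f$ be the uniform average of all the $f_s$, and put $Q_s=(1-2^{-n})f_s+2^{-n}\bar f$.

**Claim 13.** *If $s$ and $s'$ are regular, then*
$$\mathrm{KL}(f_s\|Q_{s'})\le C\sum_{l=2}^hc_l^2\,|\Lambda_l(s)-\Lambda_l(s')|^2+Cn^{-j^*-4}.$$

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^N$. For a power series $P(u)=\sum_l\langle P_l,u^{\otimes l}\rangle$ with symmetric coefficient tensors, put
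$$\|P\|^2=\sum_ll!\,|P_l|^2,\qquad \varphi_P=P(-\nabla)\varphi.$$
We use three properties.

- Hermite orthogonality gives $\int\varphi_P^2/\varphi=\|P\|^2$. Hence $\int|\varphi_P|\le\|P\|$.
- If $P$ is a polynomial and a finitely supported law has moment generating function $\psi$, then its convolution with $\varphi_P$ is $\varphi_{\psi P}$. This is Taylor's formula for a translation.
- Symmetrization does not increase the norm of a tensor, so $|(PP')_l|\le\sum_{l'}|P_{l'}|\,|P'_{l-l'}|$.

Let $\psi_i$ and $\psi_i'$ be the moment generating functions of $a_i(X_{1,i}-p_i)$ under $s$ and $s'$, respectively. Let $P^i$ be the Taylor polynomial of degree $h$ of
$$\prod_{i'\le i}\frac{\psi_{i'}(u)}{\psi'_{i'}(u)}=\exp\Big(\sum_{l\ge2}c_l\big\langle\Lambda_l^i(s)-\Lambda_l^i(s'),u^{\otimes l}\big\rangle\Big). \tag{11}$$
Regularity gives $|P^i_l|\le C\omega^l$ for $0\le l\le h$.

Let $G^i$ be the law of the centered sum, without Gaussian noise, when the first $i$ inputs follow $s'$ and the others follow $s$. The functions $G^i*\varphi_{P^i}$ start at $f_s$ when $i=0$. Denote the last one by $\tilde f$.

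Two consecutive functions differ by the convolution of a probability measure with $\varphi_R$, where
$$R=\psi_i'P^i-\psi_iP^{i-1}.$$
By (11), $R$ has no terms of degree at most $h$. The degree-$l$ coefficients of $\psi_i$ and $\psi_i'$ have norm at most $\omega^l/l!$. Thus $|R_l|\le C\omega^l/(l-h)!$ for $l>h$. Since $\sum_{l>h}l!/((l-h)!)^2$ converges, $\|R\|\le C\omega^{h+1}$. Summing over $i$ gives
$$\int|f_s-\tilde f|\le Cn\omega^{h+1}\le Cn^{-j^*-5}. \tag{12}$$

Write $G=G^{|B|}$ and $P=P^{|B|}$. Then $f_{s'}=G*\varphi$ and $\tilde f-f_{s'}=G*\varphi_{P-1}$. By Cauchy–Schwarz,
$$\int\frac{(\tilde f-f_{s'})^2}{f_{s'}}\le\|P-1\|^2\le C\sum_{l=2}^hc_l^2|\Lambda_l(s)-\Lambda_l(s')|^2. \tag{13}$$
The last inequality holds because $P-1$ is a sum of boundedly many products of the terms in the exponent of (11), and those terms have bounded norm.

Finally, write $Q=Q_{s'}$. We have $f_s/Q\le4^n$ and $Q\ge f_{s'}/2$. For $0\le z\le4^n$ and any decomposition $z-1=e_1+e_2$,
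$$z\log z-z+1\le\min\{(z-1)^2,\ 2n|z-1|\}\le4e_1^2+4n|e_2|.$$
The second inequality follows by considering which of $|e_1|,|e_2|$ is larger. Take $z=f_s/Q$ and $e_1=(\tilde f-f_{s'})/Q$, and integrate against $Q$. This gives
$$\mathrm{KL}(f_s\|Q)\le8\int\frac{(\tilde f-f_{s'})^2}{f_{s'}}+4n\Big(\int|f_s-\tilde f|+2^{1-n}\Big).$$
The claim follows from (12) and (13). ∎

We now attach a label $\Gamma$ to $s$. If $s$ is not regular, its label is $s$ itself. If $s$ is regular, its label lists the entries of $\Lambda_2(s),\dots,\Lambda_{d-1}(s)$, rounded down to multiples of $n^{-j^*-3}$. These entries lie in $[-1,1]$. By (10) and (2),
$$H(\Gamma)\le\log2+2\rho n\log2+CN^{d-1}\log n\le C\rho n.$$
The $Z_t$ are independent and identically distributed given $s$, so
$$I(s;Z)\le H(\Gamma)+T\,I(s;Z_1\mid\Gamma).$$

Let $s'$ be a conditionally independent copy of $s$ given $\Gamma$. Labels of nonregular vectors determine $s$ and contribute no conditional information. Therefore
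$$I(s;Z_1\mid\Gamma)\le\mathbb E\big[\mathbf 1\{s\text{ regular}\}\,\mathrm{KL}(f_s\|Q_{s'})\big].$$
Apply Claim 13 and bound its terms as follows.

- For $l<d$, equality of labels gives $|\Lambda_l(s)-\Lambda_l(s')|^2\le n^{-2j^*-5}$.
- For $d\le l<j^*$, we have $c_l=0$.
- For $j^*\le l\le h$, we have $|c_l|\le C\epsilon$ and $\mathbb E|\Lambda_l(s)-\Lambda_l(s')|^2\le4\rho n\lambda^l$.

Hence $I(s;Z_1\mid\Gamma)\le C\rho n\epsilon^2\lambda^{j^*}+Cn^{-j^*-4}$. Since $T\le n^{j^*+3}$, the lemma follows. ∎

## C Proof of Theorem 4

**Normalization.** Rescale each charge so that its noise variance is $2M+1$. If there are fewer than $N$ relays, add coordinates of pure noise. The observations become
$$\sum_ia_iX_{t,i}+\sqrt{2M+1}\,\xi_t,\qquad\text{with}\quad\sum_i|a_i|^2\le(2M+1)N/\sigma^2.$$
Put $\lambda=4(2M+1)N/(\sigma^2n)$. At least $3n/4$ inputs satisfy $|a_i|^2\le\lambda$. Suppose that
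$$T\big(\beta^2\lambda^{j+1}+\epsilon^2\lambda^{j^*}\big)\le c_0\log n \tag{14}$$
for a small constant $c_0$. Since $\epsilon\ge1/n$, this implies $T\le n^{j^*+3}$. We show that the circuit succeeds with probability less than $1/2$ under a prior on admissible assignments.

**The prior.** Put $b=\lfloor n/(2M)\rfloor$ and $\rho=n^{-\eta/2}$. Choose $Mb$ inputs with $|a_i|^2\le\lambda$, and partition them uniformly at random into sets $B_1,\dots,B_M$ of size $b$. The partition is revealed to the decoder. Assign rates as follows.

- A uniformly random input $J\in B_1$ has rate $x_1$. The rest of $B_1$ has rate $y_1$.
- For $m\ge2$, each input of $B_m$ independently has rate $y_m$ with probability $\rho$, and rate $x_m$ otherwise.
- Among the inputs outside the partition, $k-1$ fixed inputs have rate $x_1$ and the others have rate $y_1$.

By condition 1 of Definition 1, every such assignment is admissible, and finding the winners requires finding $J$. The inputs outside the partition contribute an independent term of known law. The decoder could add this term itself, so we omit it.

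All laws below are on $\mathbb R^{N\times T}$ and are conditional on the partition. Let $\mathcal G$ be the standard Gaussian law. Let $\mu_{i,r}$ be the law of $(a_iX_{t,i})_{t\le T}$ at rate $r$. For $m\ge2$, let $P_m$ be the law of the contribution of $B_m$, averaged over its random rates and convolved with $\mathcal G*\mathcal G$.

Let $\mathbb P_J$ be the law of the observations given $J$. Let $\mathbb P_0$ be their law when all of $B_1$ has rate $y_1$. Finally, put $K=n^{\eta/(4M)}$, so that $K\rho\le1/2$.

**Step 1: The background hides a change between losing rates.** Fix $m\ge2$ and condition on the set $B=B_m\cup\{J\}$. Then $J$ is uniform on $B$. Consider the experiment of Lemma 3 on $B$, with $x=x_m$ and $y=y_m$. Its hypotheses hold by condition 3 of Definition 1.

In that experiment, the laws of $O$ given $s_J=1$ and $s_J=0$ are
$$P=\mu_{J,y_m}*P_m\quad\text{and}\quad Q=\mu_{J,x_m}*P_m.$$
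For each value of $J$,
$$I(s_J;O)\ge\rho\,\mathrm{KL}\big(P\,\|\,\rho P+(1-\rho)Q\big).$$
By (5), Lemma 3 and (14), the average of this divergence over $J$ is at most $C(1+c_0\log n)$. For small $c_0$ and large $n$, (8) and (9) give
$$\mathbb E\;\mathsf e_{2K}\big(\mu_{J,y_m}*P_m,\ \mu_{J,x_m}*P_m\big)\le\frac1{4M}, \tag{15}$$
where the expectation is over $J$ and the partition.

**Step 2: Apply the disguise to $M$ copies of input $J$.** By condition 2, the sums $\sum_m\mathrm{Ber}(x_m)$ and $\sum_m\mathrm{Ber}(y_m)$ have the same first $j$ moments. Subtract the mean of the second sum from both. Their $l$th moments then differ by at most $2\beta M^l$.

By Lemma 11, the divergence between the following two laws is at most $CT\beta^2\lambda^{j+1}$. Thus (8) and (14) give
$$\mathsf e_{2K}\big(\mu_{J,x_1}*\dots*\mu_{J,x_M}*\mathcal G,\ \ \mu_{J,y_1}*\dots*\mu_{J,y_M}*\mathcal G\big)\le\frac1{4M}. \tag{16}$$

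**Step 3: Combine the comparisons.** Put $K'=(2K)^M=2^Mn^{\eta/4}$ and
$$\Phi_J=(\mu_{J,x_2}*\mu_{J,y_2})*\dots*(\mu_{J,x_M}*\mu_{J,y_M}),\qquad \Pi=\mathcal G*P_2*\dots*P_M.$$
Using (7), convolve (16) with (15) for $m=2,\dots,M$. The same factor $\Phi_J$ appears on both sides:
$$\mathbb E\;\mathsf e_{K'}\big(\mu_{J,x_1}*\Phi_J*\Pi,\ \ \mu_{J,y_1}*\Phi_J*\Pi\big)\le\frac14. \tag{17}$$

**Step 4: Absorb the extra copies.** In each slot, $\Phi_J$ contributes $a_JU$ for a random variable $U\in[0,2M]$. Apply Lemma 12 independently in every slot. This gives a law $\Phi_J'$ such that
$$\mathrm{TV}(\Phi_J*\Phi_J',\ \mathcal G*\mathcal G)\le CT\lambda^{(h+1)/2}\le1/n.$$
The last inequality holds for a large constant $h$, because $\lambda\le Cn^{-\eta}$.

Convolve both laws in (17) with $\Phi_J'$ and with $\mu_{i,y_1}$ for all $i\in B_1\setminus\{J\}$. By (7), this does not increase $\mathsf e_{K'}$. After $\Phi_J*\Phi_J'$ is replaced by $\mathcal G*\mathcal G$, the total Gaussian variance is $1+2(M-1)+2=2M+1$, and the two laws are exactly $\mathbb P_J$ and $\mathbb P_0$. Hence
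$$\mathbb E\;\mathsf e_{K'}(\mathbb P_J,\mathbb P_0)\le\frac14+\frac{1+K'}n.$$

Given the partition, $\mathbb P_0$ does not depend on $J$. Every estimate $\hat J$, including a randomized one, therefore satisfies
$$\mathbb P(\hat J=J)\le\frac{K'}b+\frac14+\frac{1+K'}n<\frac12.$$
This proves the main bound. For the last assertion of the theorem, take a disguise of order $D-1$ and put $\beta=\epsilon=1$. ∎

## D Proof of Theorem 5

Take a disguise of order $j$. Use the prior of Appendix C, now with $\rho=1/2$, noise variance 1 and $\lambda=4N/(\sigma^2n)$.

Apart from a known constant, the vector of cumulant tensors is $\sum_i\Psi_i(p_i)$, where $\Psi_i(r)=(\kappa_l(r)a_i^{\otimes l})_{l\le j}$. Put
$$\Delta_{i,m}=\Psi_i(y_m)-\Psi_i(x_m),\qquad j'=\min\{j,d-1\}.$$
By condition 3, these vectors lie in a fixed coordinate subspace of dimension $N'=N+\dots+N^{j'}=o(n)$. For inputs in the partition, $|\Delta_{i,m}|^2\le C\lambda$.

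Fix $m\ge2$. Give the inputs of $B_m\cup\{J\}$ independent uniform bits that select between $x_m$ and $y_m$. By (6), their total contribution, observed with the measurement errors, carries information at most
$$I_0=\frac{N'}2\log(1+C/\tau^2)\le Ccn+o(n).$$

For a uniform bit with conditional observation laws $P$ and $Q$, Pinsker's inequality shows that the mutual information is at least $\mathrm{TV}(P,Q)^2/2$. Apply this together with (5), and use that $J$ is uniform on $B_m\cup\{J\}$. On average, translation by $\Delta_{J,m}$ changes the law of the noisy contribution of $B_m$ by at most
$$\sqrt{2I_0/(b+1)}\le\frac1{4M}$$
in total variation, provided $c$ is small. Adding the other independent contributions cannot increase this distance. So the same bound holds for translations of the reference law $\mathbb P_0$.

By condition 2, $\mathbb P_J$ is the translate of $\mathbb P_0$ by
$$\Psi_J(x_1)-\Psi_J(y_1)=\sum_{m\ge2}\Delta_{J,m}.$$
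The triangle inequality gives $\mathbb E\,\mathrm{TV}(\mathbb P_J,\mathbb P_0)\le1/4$. The success probability is therefore at most $1/b+1/4<1/2$, which proves part 1.

For part 2, the input noise can be omitted because the decoder could simulate it. The average of the $T$ normalized charge vectors is then sufficient. It equals the first cumulant vector plus Gaussian error with $\tau=T^{-1/2}$. Apply part 1 with $j=1$. ∎

## E Proofs of Lemmas 6–8

*Proof of Lemma 6.* Put $w=\lceil8d/\eta\rceil$ and $h'=\lfloor N/(2w)\rfloor$. Take $w$ independent uniformly random maps from the inputs to $h'$ buckets, and use the buckets as fields. Since $n/N\ge n^\eta$, the Chernoff bound shows that all fields have size at most $2n/h'$ with probability $1-o(1)$.

Consider a set of $z$ inputs, with $1\le z\le2k$, and reveal their images under one map in order. If none of them is alone in its bucket, at least $z/2$ of them land in a bucket occupied by an earlier one. This has probability at most
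$$2^z(z/h')^{z/2}\le(8k/h')^{z/2}.$$
By (3), $8k/h'\le n^{-\eta/(2d)}$ for large $n$. The probability that some set fails for all $w$ maps is thus at most $\sum_{z\ge1}n^zn^{-2z}=o(1)$. ∎

*Proof of Lemma 7.* The time bound is immediate from the algorithm and $\delta\ge1/n$.

Put $Z_\nu=Y_t(\nu)/\sqrt g$. Its noiseless part lies in $[0,\sqrt g]$. Also, $Z_\nu-\mathbb EZ_\nu$ is subgaussian with variance proxy at most $1/4+\sigma^2$.

In the calibration phase, $\mathbb Eb_\nu$ is the expectation of $Z_\nu$ clipped to $[0,\sqrt g]$, which is within $\sigma$ of $\mathbb EZ_\nu$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$|b_\nu-\mathbb EZ_\nu|\le1+\sigma\quad\text{for all }\nu.$$
Condition on such values of $b_\nu$. In the measurement phase, every fixed moment of $z_\nu=Z_\nu-b_\nu$ is then bounded by a constant.

The factor $\pi(1+\theta^2)$ cancels the Cauchy density, so
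$$\mathbb E\big[R_\nu^{(l)}\mid z_\nu\big]=\int_0^{z_\nu}l\theta^{l-1}\,d\theta=z_\nu^l.$$
Moreover, $R_\nu^{(l)}$ vanishes unless $\theta$ lies between 0 and $z_\nu$. Thus $|R_\nu^{(l)}|\le\pi l\,(1+z_\nu^2)|z_\nu|^{l-1}$.

Different relays have independent thresholds. Hence $\prod_\nu R_\nu^{(l_\nu)}$ is an unbiased estimate of $\mathbb E\prod_\nu z_\nu^{l_\nu}$, and Hölder's inequality bounds its variance by a constant.

For variables of bounded variance, the median of means attains error $\tau$ with failure probability $\delta'$ from $O(\tau^{-2}\log(1/\delta'))$ samples. Take $\tau=c\gamma g^{-j/2}$ and $\delta'=\delta/(2(N+1)^j)$. With probability at least $1-\delta/2$, all mixed moments of order at most $j$ are then estimated to within $\tau$.

Joint cumulants are fixed polynomials in these bounded moments, so they are estimated to within $C\tau$. To obtain (4), multiply a cumulant of order $l$ by $g^{l/2}$, add back $\sqrt g\,b_\nu$ when $l=1$, and subtract the known noise variances. The final error is at most $Cg^{j/2}\tau\le\gamma/3$. ∎

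*Proof of Lemma 8.* Let $\boldsymbol p,\boldsymbol p'$ be admissible assignments with different winners. Let $r$ be the largest rate for which the sets
$$S=\{i:p_i=r\}\quad\text{and}\quad S'=\{i:p_i'=r\}$$
differ.

Suppose the lowest winning rate $r_*$ of $\boldsymbol p$ exceeded $r$. Then both assignments would have the same $k$ inputs with rates at least $r_*$, and hence the same winners. So $r_*\le r$, which gives $S\subseteq\mathcal W(\boldsymbol p)$. Likewise $S'\subseteq\mathcal W(\boldsymbol p')$.

Thus $1\le|S\triangle S'|\le2k$, and some pool field $F$ contains exactly one element $i_1$ of $S\triangle S'$. By symmetry, assume $p_{i_1}=r$. The choice of $r$ gives $p'_{i_1}<r$. It also shows that, for every other $i\in F$ with $p_i\ne p_i'$, both rates are below $r$.

(1) Suppose all quantities (4) of order at most $D$ agree. List the pairs $(p_i,p_i')$ with $i\in F$ and $p_i\ne p_i'$, starting with $i_1$. We have just verified condition 1 of Definition 1. The cumulants of the relay with field $F$ give condition 2.

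For $d\le l\le D$, take the $d$ address relays of input $i$ and repeat one of them $l-d$ more times. The quantity (4) is then $\kappa_l(p_i)$, which gives condition 3. We have obtained a disguise of order $D$, a contradiction.

Hence some quantity (4) of order at most $D$ differs. All these quantities are multiples of $q^{-D}$, so the difference is at least $q^{-D}$.

(2) Use the joint cumulant of the $d$ address relays of $i_1$.

(3) Let $Q$ be the polynomial of degree $L-1$ that is 1 at $r$ and 0 at the other rates. Then
$$\sum_{i\in F}\big(Q(p_i)-Q(p_i')\big)=1.$$
By Lagrange's formula, the coefficients of $Q$ in the basis $1,\kappa_1,\dots,\kappa_{L-1}$ are at most $C\epsilon^{-(L-1)}$ in absolute value, where $C$ depends only on $L$. The constant term cancels in the sum. So one of the first $L-1$ cumulants of the relay with field $F$ differs by at least $c\epsilon^{L-1}$. ∎

## F Proofs of Theorems 9 and 10

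*Proof of Theorem 9.* Theorem 4 gives the lower bound. For the upper bound, let $q$ be a common denominator of the rates. Run Algorithm 1 with $(j,\gamma)=(D,q^{-D})$, and apply Lemma 7 and Lemma 8(1). ∎

*Proof of Theorem 10.* Let $\epsilon$ be the spacing, so that $T_{\mathcal R}=\Theta(\epsilon^{-2})$.

Since $\kappa_d'$ is bounded away from zero on $[r_-,r_+]$, Lemma 7 and Lemma 8(2) give
$$T^*=O\big(\epsilon^{-2}(n/N)^d\log n\big).$$
If $\ell=d$, this is also $O((\epsilon^{-2}n/N)^\ell\log n)$. If $\ell=L-1<d$, the latter bound follows from Lemma 7 and Lemma 8(3).

For the lower bound, use the disguise in the proof of Fact 2. It has order $\ell-1$ and length $M=2^{\ell-1}$, and $|x_m-y_m|\le d\epsilon$. For each $l\le M$, the $l$th power sums of its two lists differ by an $\ell$th finite difference of $x^l$, which is $O(\epsilon^\ell)$.

The probabilities of $U=\sum_m\mathrm{Ber}(x_m)$ are fixed polynomials in these $M$ power sums. This follows from $\mathbb E(1+z)^U=\prod_m(1+x_mz)$ and Newton's identities. We may therefore take $\beta=C\epsilon^\ell$. Theorem 4, with $j^*=d$, gives
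$$T^*\ge\frac{c\log n}{(\epsilon^2N/n)^\ell+\epsilon^2(N/n)^d},$$
which matches the upper bound. ∎
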